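\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\oP}{o_{\PP}(1)}
\newcommand{\OP}{O_{\PP}(1)}
\newcommand{\toP}{\xrightarrow[n\to+\infty]{\PP}}
\newcommand{\Fn}{\widehat F^{(1)}_n(t,h_n|x)}
\newcommand{\En}{\widehat{\E}\big(\Fn\big)}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[An elementary proof of a uniform law of the logarithm]{An elementary proof of the uniform law of the logarithm for the conditional cumulative distribution function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin gave the exact rate, in probability, of the uniform deviation of the local linear estimator of a conditional distribution function. We give a short and complete proof of their theorem. Oscillations are controlled by two applications of L\'evy's inequality, and the sharp lower bound comes from a change of measure and Chebyshev's inequality. The proof needs no Talagrand inequality, entropy bound, chaining, Poissonization or lower estimate of a tail probability. It also shows that the response need not be bounded.
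\end{abstract}
\maketitle

\subsection*{Keywords:} Local linear estimator, conditional distribution function, law of the logarithm, change of measure, certainty bands.

\section{\bf Introduction}

\subsection{Motivations}

Let $Z_i=(X_i,Y_i)$, $i\geqslant1$, be independent copies of a pair $(X,Y)$ of real random variables with law $P$ and density $f_{X,Y}$. Put $f_X(x)=\int f_{X,Y}(x,y)\,dy$. Where $f_X(x)>0$, the conditional cumulative distribution function (\emph{cond-cdf}) of $Y$ given $X=x$ is
\[
F(t|x)=\frac{1}{f_X(x)}\int_{-\infty}^t f_{X,Y}(x,y)\,dy .
\]
For a kernel estimator of $F$ with bandwidth $h_n$, the largest random error over an interval $I$ is of order $\sqrt{\log(h_n^{-1})/(nh_n)}$. A law of the logarithm identifies the constant in front of this rate, and with it the width of a band that contains $F$ with probability tending to one.

Stute~\cite{Stute82} obtained such a law for density estimators. For the Nadaraya--Watson estimator $\widehat F^{(0)}_n$ of the \emph{cond-cdf}, with kernel $K$, Einmahl and Mason \cite[Corollary~2]{EM} showed that, under regularity and bandwidth conditions, almost surely
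\[
\sqrt{\frac{nh_n}{\log(h_n^{-1})}}\;\sup_{t\in\R}\sup_{x\in I}
\Big|\widehat F^{(0)}_n(t,h_n|x)-\widehat\E\big(\widehat F^{(0)}_n(t,h_n|x)\big)\Big|
\longrightarrow\frac{\|K\|_2}{\sqrt{2\inf_I f_X}} .
\]
Here $\widehat\E$ replaces each kernel sum by its expectation. Deheuvels and Mason~\cite{DM} developed laws in probability and the associated bands. Mason~\cite{Mason} proved a functional law, and Varron and Van Keilegom~\cite{VVK} a law that is uniform in the bandwidth.

The local linear estimator is often preferred because of its bias properties~\cite{FG}. Its law of the logarithm appears in the note~\cite{FMM}, and it is the main theorem of Ferrigno, Foliguet, Maumy-Bertrand and Muller-Gueudin \cite[Theorem~2.1]{FFMM}. Xie~\cite{Xie} later gave a streamlined derivation of the rate from a moment inequality for Vapnik--Chervonenkis (VC) classes, but without the constant or a lower bound.

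The proof in~\cite{FFMM} follows the method of \cite{EM,DM}, and we know of no simpler earlier route to the constant. It rests on an exact law for a general local empirical process \cite[Theorem~6.1]{FFMM}, whose proof is outlined there. The upper bound combines Bernstein's inequality on a grid with Talagrand's inequality for VC classes between grid points; see \cite[Section~3.2]{VVK} for a detailed argument of this type. The lower bound goes through Poisson processes. We keep the grid and replace the two difficult parts.
\begin{enumerate}
\item \emph{Oscillations.} A kernel of bounded variation is a mixture of indicators, so only rectangles have to be controlled. After symmetrization, L\'evy's inequality, used once in each coordinate, reduces the supremum over rectangles to a single sum (Lemma~\ref{L:rect}).
\item \emph{Lower bound.} We tilt the law of the sample inside one window and keep the mass of that window fixed. The sums over the other windows then keep exactly the same joint law. Chebyshev's inequality and a count of disjoint events give the sharp constant (Lemma~\ref{L:max}). The windows never have to be made independent.
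\end{enumerate}
In addition, the linearization of the estimator is reduced to the computation of one gradient. It requires only the order of magnitude of the kernel sums, and not their exact laws.

\begin{remark}
The ingredients have the following origins.
\begin{enumerate}
\item The use of a grid for the upper bound and of disjoint windows for the lower bound is the usual plan \cite{EM,DM}. The linear term obtained in Step~3 is that of~\cite{FFMM}. Integration by parts against the kernel goes back to \cite{Nadaraya,Stute82}.
\item Lemma~\ref{L:rect} is a crude form of known oscillation bounds for the multivariate empirical process \cite{Stute84,JEinmahl}. Applying a maximal inequality one coordinate at a time is a classical device; compare Wichura~\cite{Wichura}.
\item Tilting goes back to Cram\'er~\cite{Cramer}. The counting in Lemma~\ref{L:max} is adapted from the strong converse of the channel coding theorem, due to Wolfowitz~\cite{Wolfowitz}. We have not seen it used for a law of the logarithm for kernel estimators.
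\end{enumerate}
\end{remark}

After fixing the notation, we state the theorem in Section~\ref{S:main} and its consequence for certainty bands in Section~\ref{S:bands}. All proofs are in Section~\ref{S:proofs}.

\subsection{Notations and assumptions}

Fix intervals $I=[a,b]$ and $J=[a',b']$ with $a'<a<b<b'$, a kernel $K\geqslant0$ and deterministic bandwidths $h_n$. The hypotheses carry the same labels as in~\cite{FFMM}.
\begin{enumerate}
\item[(F.1)] The densities $f_{X,Y}$ and $f_X$ are continuous on $J\times\R$ and on $J$ respectively, and $f_X>0$ on $J$.
\smallskip
\item[(K.1)] $K$ has bounded variation and is right-continuous.
\item[(K.2)] $K$ has compact support and integral $1$.
\item[(K.3)] $\int uK(u)\,du=0$ and $\mu_2:=\int u^2K(u)\,du\neq0$.
\smallskip
\item[(H.0)] $0<h_n<1$.
\item[(H.1)] $h_n\to0$.
\item[(H.2)] $nh_n/\log n\to+\infty$.
\end{enumerate}

\begin{remark}\leavevmode
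\begin{enumerate}
\item The further hypothesis (F.2) of~\cite{FFMM}, that $Y\1_{\{X\in J\}}$ is bounded, will not be needed.
\item In~\cite{FFMM} the relation between the intervals is written $J\supsetneq I$. We read it in the usual way, with a margin on both sides, as the use of Bochner's lemma in \cite[Equation~(24)]{FFMM} requires. The margin serves only to make the continuity in (F.1) two-sided at $a$ and $b$. If (F.1) is understood in that sense, our proof needs no margin.
\end{enumerate}
\end{remark}

Write $\|K\|_2^2=\int K^2$ and $K_j(u)=u^jK(u)$. For $j=0,1,2$ and $t\in\overline\R=[-\infty,+\infty]$, let
\[
\widehat r_{n,j}(x,t)=\frac1{nh_n}\sum_{i=1}^n K_j\Big(\frac{x-X_i}{h_n}\Big)\1_{\{Y_i\leqslant t\}},
\qquad \widehat f_{n,j}(x)=\widehat r_{n,j}(x,+\infty),
\]
and let $r_{n,j}(x,t)$ and $f_{n,j}(x)$ be their expectations. With
\[
\Phi(\alpha_0,\alpha_1,\alpha_2,\beta_0,\beta_1)=\frac{\alpha_2\beta_0-\alpha_1\beta_1}{\alpha_0\alpha_2-\alpha_1^2},
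\]
the local linear estimator and its centering are
\begin{align*}
\Fn&=\Phi(\widehat\xi_n),& \widehat\xi_n&=(\widehat f_{n,0},\widehat f_{n,1},\widehat f_{n,2},\widehat r_{n,0},\widehat r_{n,1}),\\
\En&=\Phi(\xi_n),& \xi_n&=(f_{n,0},f_{n,1},f_{n,2},r_{n,0},r_{n,1}).
\end{align*}
We study the normalized deviation
\[
D_n(x,t)=\sqrt{\frac{nh_n}{\log(h_n^{-1})}}\,\Big(\Fn-\En\Big).
\]
We set $D_n=0$ where a denominator vanishes. Step~3 below shows that, with probability tending to one, this happens nowhere on $I$. Finally, define $\sigma(x,t)\geqslant0$ by
\[
\sigma^2(x,t)=2\|K\|_2^2\,\frac{F(t|x)\big(1-F(t|x)\big)}{f_X(x)} .
\]

\section{\bf Uniform law of the logarithm for the local linear estimator}\label{S:main}

The following statement is Theorem~2.1 of~\cite{FFMM}, with (F.2) removed.

\begin{theorem}\label{T:main}
Assume \textup{(F.1)}, \textup{(K.1--3)} and \textup{(H.0--2)}. For each $t\in\R$,
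\[
\sup_{x\in I}|D_n(x,t)|\toP\sigma_{F,t}(I):=\sup_{x\in I}\sigma(x,t).
\]
Furthermore,
\[
\sup_{t\in\R}\sup_{x\in I}|D_n(x,t)|\toP\sigma_F(I):=\sup_{t\in\R}\sup_{x\in I}\sigma(x,t)=\frac{\|K\|_2}{\sqrt{2\inf_I f_X}} .
\]
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item The last equality holds because the continuous function $F(\cdot|x)$ takes the value $1/2$.
\item The two limits are proved together, and a continuous weight may be inserted at no cost: see~\eqref{E:weighted}.
\item As in~\cite{FFMM}, the theorem asserts convergence in probability. We do not treat the almost sure variant, which is mentioned in a remark there and requires more of $h_n$.
\end{enumerate}
\end{remark}

\section{\bf Uniform asymptotic certainty bands}\label{S:bands}

The weighted form of the theorem gives the bands of \cite[Section~3.1]{FFMM}, again without (F.2). Their half-width is
\[
L_n(x)=\bigg(\frac{\|K\|_2^2\log(h_n^{-1})}{2nh_n\widehat f_{n,0}(x)}\bigg)^{1/2}.
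\]

\begin{corollary}\label{C:bands}
Under the hypotheses of Theorem~\ref{T:main},
\begin{equation}\label{E:student}
\sup_{t\in\R}\sup_{x\in I}L_n(x)^{-1}\Big|\Fn-\En\Big|\toP1 .
\end{equation}
Suppose also that $\sup_{t\in\R}\sup_{x\in I}L_n(x)^{-1}\big|\En-F(t|x)\big|\to0$ in probability. Then
\[
\PP\Big(\big|\Fn-F(t|x)\big|\leqslant cL_n(x)\ \text{ for all }(x,t)\in I\times\R\Big)
\]
tends to $1$ if $c>1$, and to $0$ if $0<c<1$.
\end{corollary}

\section{\bf Proofs}\label{S:proofs}

Write $Pg=\int g\,dP$, and let $e_1,e_2,\dots$ be independent uniform signs, independent of the sample. Besides the inequalities of Markov and Chebyshev, we use three textbook inequalities; see \cite[Lemma~2.2.9, Lemma~2.3.1 and Proposition~A.1.2]{vdVW}. In them, $u>0$ and $\lambda>0$.
\begin{itemize}
\item \emph{Bernstein.} If $g$ is bounded and $Pg=0$, then
\[
\PP\Big(\Big|\sum_{i\leqslant n}g(Z_i)\Big|>u\Big)\leqslant2\exp\Big(-\frac{u^2}{2nPg^2+\frac23\|g\|_\infty u}\Big).
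\]
\item \emph{Symmetrization.} If $C$ ranges over a countable class of Borel sets, then
\[
\E\exp\Big(\frac\lambda2\sup_C\Big|\sum_{i\leqslant n}\big(\1_C(Z_i)-P(C)\big)\Big|\Big)
\leqslant\E\exp\Big(\lambda\sup_C\Big|\sum_{i\leqslant n}e_i\1_C(Z_i)\Big|\Big).
\]
\item \emph{L\'evy.} If $\phi_1,\dots,\phi_n$ are fixed vectors of a normed space, then
\[
\PP\Big(\max_{k\leqslant n}\Big\|\sum_{i\leqslant k}e_i\phi_i\Big\|>u\Big)\leqslant2\,\PP\Big(\Big\|\sum_{i\leqslant n}e_i\phi_i\Big\|>u\Big).
\]
\end{itemize}

\subsection{Proof of Theorem~\ref{T:main}}

Put
\[
h=h_n,\qquad \ell=\log(1/h),\qquad \gamma=\sqrt{\frac{\ell}{nh}},\qquad
\nu(g)=\frac1{\sqrt{nh\ell}}\sum_{i=1}^n\big(g(Z_i)-Pg\big),
\]
and write $\nu(C)$ for $\nu(\1_C)$. By (H.1), $\ell\to+\infty$. By (H.2), $\ell\leqslant\log n$ for large $n$, and so $\gamma\to0$. For functions of $(x,t)$, the symbols $o$, $O$, $o_\PP$ and $O_\PP$ are always uniform over $I\times\overline\R$.

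\medskip
\noindent{\bf Step 1: Rectangles.}
A \emph{rectangle} is a subset of $\R^2$ of the form $(v,v']\times(t,t']$, where $t$ and $t'$ may be infinite. For a rectangle $Q$, let $\Delta(Q)$ be the supremum of $|\nu(R)|$ over all rectangles $R\subset Q$.

\begin{lemma}\label{L:rect}
For each $n$, let $\mathcal Q_n$ be a deterministic family of $o(h^{-2})$ rectangles, each of probability at most $p_nh$. Then $\max_{Q\in\mathcal Q_n}\Delta(Q)$ is $\OP$ if $p_n=O(1)$, and is $\oP$ if $p_n\to0$.
\end{lemma}

\begin{proof}
Fix $Q\in\mathcal Q_n$ and put
\[
Q_{v,t}=Q\cap\big((-\infty,v]\times(-\infty,t]\big),\qquad S(v,t)=\sum_{i\leqslant n}e_i\1_{Q_{v,t}}(Z_i).
\]
By inclusion and exclusion, $\Delta(Q)\leqslant4\sup_{v,t}|\nu(Q_{v,t})|$. By right-continuity, suprema over $(v,t)$ may be restricted to rational points.

Condition on the sample. When the observations are listed by increasing $X_i$, each function $S(v,\cdot)$ is a partial sum of the functions $t\mapsto e_i\1_Q(Z_i)\1_{\{Y_i\leqslant t\}}$. When they are listed by increasing $Y_i$, each number $S(\infty,t)$ is a partial sum of the numbers $e_i\1_Q(Z_i)$. We apply L\'evy's inequality first in the supremum norm and then in $\R$, and average over the sample:
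\begin{equation}\label{E:levy}
\PP\Big(\sup_{v,t}|S(v,t)|>u\Big)\leqslant2\,\PP\Big(\sup_t|S(\infty,t)|>u\Big)\leqslant4\,\PP\big(|S(\infty,\infty)|>u\big).
\end{equation}

Fix $M>0$ and let $\lambda=M\gamma$, so that $\lambda\sqrt{nh\ell}=M\ell$. For large $n$ we have $\lambda\leqslant1$, hence $\cosh\lambda-1\leqslant\lambda^2$. Symmetrization, integration of~\eqref{E:levy} and the symmetry of $S(\infty,\infty)$ give
\begin{align*}
\E\, e^{M\ell\Delta(Q)/8}&\leqslant\E\, e^{\lambda\sup_{v,t}|S(v,t)|}\leqslant4\,\E\, e^{\lambda|S(\infty,\infty)|}\leqslant8\,\E\, e^{\lambda S(\infty,\infty)}\\
&=8\big(1+P(Q)(\cosh\lambda-1)\big)^n\leqslant8\,e^{M^2p_n\ell}.
\end{align*}
By Markov's inequality, $\PP\big(\Delta(Q)>8(Mp_n+2/M)\big)\leqslant8h^2$. A union bound now shows that $\max_Q\Delta(Q)\leqslant8(Mp_n+2/M)$ with probability tending to one. Take $M=1$ for the first claim, and $M$ arbitrarily large for the second.
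\end{proof}

\medskip
\noindent{\bf Step 2: Kernel sums.}
We begin with their means. Let $G(x,t)=\int_{-\infty}^tf_{X,Y}(x,y)\,dy$, so that $G(x,+\infty)=f_X(x)$. By (F.1) and Scheff\'e's lemma, the map $x\mapsto f_{X,Y}(x,\cdot)\in L^1(\R)$ is continuous at every point of $I$. Since $I$ is compact,
\begin{equation}\label{E:cont}
\sup\big\{|G(x',t)-G(x,t)|:\ x\in I,\ |x'-x|\leqslant\delta,\ t\in\overline\R\big\}\xrightarrow[\delta\to0]{}0 .
\end{equation}
Hence, for every bounded measurable $H$ with compact support,
\begin{equation}\label{E:mean}
\frac1h\,\E\Big[H\Big(\frac{x-X}h\Big)\1_{\{Y\leqslant t\}}\Big]=\int H(s)G(x-hs,t)\,ds=f_X(x)F(t|x)\int H+o(1).
\end{equation}

Next we choose the grid. Let $m=\lceil\ell\rceil$ and $x_k=a+kh/m$ for $k\in\mathbb Z$. For each $x_k\in I$, choose
\[
-\infty=t_{k,0}<t_{k,1}<\dots<t_{k,m}=+\infty\quad\text{with}\quad F(t_{k,q}|x_k)=q/m .
\]
There are $O(m^2/h)$ grid points $(x_k,t_{k,q})$. Given $(x,t)\in I\times\overline\R$, let $\bar x$ be the largest $x_k\leqslant x$ and, for this $k$, let $\bar t$ be the largest $t_{k,q}\leqslant t$. By~\eqref{E:cont}, and because $m\to+\infty$ and $\inf_If_X>0$,
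\begin{equation}\label{E:round}
f_X(\bar x)=f_X(x)+o(1),\qquad F(\bar t|\bar x)=F(t|x)+o(1),\qquad\sigma(\bar x,\bar t)=\sigma(x,t)+o(1).
\end{equation}

We claim that the processes $V_j=(\widehat r_{n,j}-r_{n,j})/\gamma$, $j=0,1,2$, satisfy
\begin{equation}\label{E:V}
V_j(x,t)=\OP,\qquad V_j(x,t)-V_j(\bar x,\bar t)=\oP .
\end{equation}
Fix $A>1$ such that $K$ is supported in $[1-A,A-1]$, and put $U_k=(x_k-Ah,x_k+Ah]$. Consider three families of rectangles:
\begin{itemize}
\item the \emph{windows} $U_k\times\R$, for $x_k\in I$, of probability $O(h)$;
\item the \emph{cells} $U_k\times(t_{k,q},t_{k,q+1}]$, for $x_k\in I$ and $0\leqslant q<m$, of probability $h\big(2Af_X(x_k)/m+o(1)\big)=o(h)$, by~\eqref{E:mean} with $H=\1_{[-A,A)}$;
\item the \emph{strips} $(x_k,x_{k+2}]\times\R$, for $x_k\in[a-Ah,b+Ah]$, of probability $O(h/m)=o(h)$.
\end{itemize}
Each family has $O(m^2/h)=o(h^{-2})$ members. By Lemma~\ref{L:rect}, the maximum of $\Delta$ is $\OP$ over the windows, and $\oP$ over the cells and strips.

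The function $K_j$ is right-continuous and of bounded variation. So $K_j(u)=\int\1_{\{s\leqslant u\}}\,dK_j(s)$, where $dK_j$ is a finite signed measure on $[1-A,A-1]$ of total mass zero. It follows that
\[
K_j\Big(\frac{x-v}h\Big)=\int\1_{\{v\leqslant x-hs\}}\,dK_j(s)=\int\1_{\{\bar x-Ah<v\leqslant x-hs\}}\,dK_j(s),
\]
and, by Fubini's theorem,
\[
V_j(x,t)=\int\nu\big((\bar x-Ah,\,x-hs]\times(-\infty,t]\big)\,dK_j(s).
\]
The rectangle in this integral lies in a window, which proves the first half of~\eqref{E:V}. Replacing $(x,t)$ by $(\bar x,\bar t)$ removes from it the two disjoint, possibly empty, rectangles
\[
(\bar x-hs,\,x-hs]\times(-\infty,t]\qquad\text{and}\qquad(\bar x-Ah,\,\bar x-hs]\times(\bar t,t].
\]
The first lies in a strip and the second in a cell. This proves the second half of~\eqref{E:V}.

\medskip
\noindent{\bf Step 3: Linearization.}
Let $\xi=f_X(x)\big(1,0,\mu_2,F(t|x),0\big)$. By \eqref{E:mean} and (K.2--3), $\xi_n=\xi+o(1)$. By~\eqref{E:V},
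\[
\frac{\widehat\xi_n-\xi_n}{\gamma}=\big(V_0(x,\infty),V_1(x,\infty),V_2(x,\infty),V_0(x,t),V_1(x,t)\big)=\OP .
\]
The points $\xi$ form a bounded set on which the denominator of $\Phi$ is at least $\mu_2\inf_If_X^2>0$. On a neighbourhood of fixed radius of this set, $\Phi$ is therefore defined and $\nabla\Phi$ is uniformly continuous. With probability tending to one, all the segments $[\xi_n,\widehat\xi_n]$ lie in this neighbourhood, and the mean value theorem gives
\[
D_n=\nabla\Phi(\xi)\cdot\frac{\widehat\xi_n-\xi_n}\gamma+\oP .
\]
The terms $\alpha_1\beta_1$ and $\alpha_1^2$ vanish to second order at $\xi$. So $\Phi$ has the same gradient there as $\beta_0/\alpha_0$, and
\begin{equation}\label{E:lin}
D_n(x,t)=\frac{V_0(x,t)-F(t|x)V_0(x,\infty)}{f_X(x)}+\oP .
\end{equation}
Since $V_0=\OP$, we may replace $F(t|x)$ here by $c_n(x,t)=r_{n,0}(x,t)/f_{n,0}(x)=F(t|x)+o(1)$. Thus
\begin{equation}\label{E:g}
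D_n(x,t)=\nu(g_{x,t})+\oP,\qquad g_{x,t}(v,y)=K\Big(\frac{x-v}h\Big)\frac{\1_{\{y\leqslant t\}}-c_n(x,t)}{f_X(x)} .
\end{equation}
These functions satisfy
\begin{equation}\label{E:moments}
Pg_{x,t}=0,\qquad\|g_{x,t}\|_\infty=O(1),\qquad 2Pg_{x,t}^2=h\big(\sigma^2(x,t)+o(1)\big).
\end{equation}
The first identity holds by the choice of $c_n$. The last follows from~\eqref{E:mean} with $H=K^2$, on writing $(\1_{\{y\leqslant t\}}-c_n)^2=(1-2c_n)\1_{\{y\leqslant t\}}+c_n^2$.

\medskip
\noindent{\bf Step 4: Upper bound.}
Fix $\varepsilon>0$ and abbreviate $\sigma=\sigma(x,t)$. Apply Bernstein's inequality with $u=(\sigma+\varepsilon)\sqrt{nh\ell}$, which is $o(nh)$. By~\eqref{E:moments}, for large $n$ and all $(x,t)$,
\[
\PP\big(|\nu(g_{x,t})|>\sigma+\varepsilon\big)\leqslant2\exp\Big(-\ell\,\frac{(\sigma+\varepsilon)^2}{\sigma^2+\varepsilon^2/2}\Big)\leqslant2h^{1+\eta},
\qquad\eta=\frac{\varepsilon^2}{2\sup\sigma^2+\varepsilon^2}>0 .
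\]
The sum of these probabilities over the grid is $O(m^2h^\eta)$, which tends to $0$. On the other hand, \eqref{E:round}, \eqref{E:V} and~\eqref{E:lin} give $D_n(x,t)=D_n(\bar x,\bar t)+\oP$; note that $\bar t=+\infty$ when $t=+\infty$. With \eqref{E:g} and~\eqref{E:round}, and since $\varepsilon$ is arbitrary, we obtain
\begin{equation}\label{E:upper}
|D_n(x,t)|\leqslant\sigma(x,t)+\oP\qquad\text{uniformly on }I\times\overline\R .
\end{equation}

\medskip
\noindent{\bf Step 5: Lower bound.}
The argument applies to any centered functions with disjoint supports.

\begin{lemma}\label{L:max}
Let $N=N_n\to+\infty$. For each $n$, let $g_1,\dots,g_N$ be measurable functions such that the sets $\{g_k\neq0\}$ are pairwise disjoint and
\[
Pg_k=0,\qquad nPg_k^2=1,\qquad\sqrt{\log N}\,\max_k\|g_k\|_\infty\to0 .
\]
Put $S_k=\sum_{i\leqslant n}g_k(Z_i)$. Then, for every $\rho\in(0,1)$,
\[
\pi_n:=\PP\Big(\max_{k\leqslant N}S_k\leqslant\rho\sqrt{2\log N}\Big)\longrightarrow0 .
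\]
\end{lemma}

\begin{proof}
Fix $\tau\in(\rho,1)$, and put $u=\rho\sqrt{2\log N}$ and $\theta=\tau\sqrt{2\log N}$. All estimates below are uniform in $k$. Since $\theta\|g_k\|_\infty\to0$ and $Pg_k=0$, the function $1+\theta g_k$ is, for large $n$, a probability density with respect to $P$, with values in $[\frac12,\frac32]$. Under $\PP_k$, let $Z_1,\dots,Z_n$ be independent with this density. The likelihood ratio with respect to the original law of the sample is
\[
\Lambda_k=\prod_{i\leqslant n}\big(1+\theta g_k(Z_i)\big).
\]
For $|s|\leqslant\frac12$ we have $(1+s)\log(1+s)=s+s^2/2+O(|s|^3)$ and $|\log(1+s)|\leqslant2|s|$. Therefore
\begin{align*}
\E_kS_k&=\theta,&\Var_kS_k&\leqslant2,\\
\E_k\log\Lambda_k&=\big(\tau^2+o(1)\big)\log N,&\Var_k\log\Lambda_k&\leqslant8\theta^2\leqslant16\log N .
\end{align*}
As $\theta-u\to+\infty$ and $\tau^2<\tau$, Chebyshev's inequality gives
\[
\PP_k(B_k)=1-o(1),\qquad\text{where }B_k=\{S_k>u,\ \Lambda_k\leqslant N^\tau\}.
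\]

The tilt does not change $P$ outside $\{g_k\neq0\}$, and it does not change the mass of that set. On that set, every $g_j$ with $j\neq k$ vanishes. So the vector $(g_j(Z_i))_{j\neq k}$ has the same law under $\PP_k$ as under $\PP$. By independence of the observations, so does $(S_j)_{j\neq k}$. Hence
\[
\PP_k(C_k)=\PP(C_k)\geqslant\pi_n,\qquad\text{where }C_k=\{S_j\leqslant u\text{ for all }j\neq k\}.
\]
On $B_k\cap C_k$, the sum $S_k$ is the only one that exceeds $u$. These $N$ events are thus pairwise disjoint, and
\[
N\big(\pi_n-o(1)\big)\leqslant\sum_{k\leqslant N}\PP_k(B_k\cap C_k)=\sum_{k\leqslant N}\E\big(\Lambda_k\1_{B_k\cap C_k}\big)\leqslant N^\tau .
\]
Since $\tau<1$, it follows that $\pi_n\to0$.
\end{proof}

Fix $t\in\R$ and a closed interval $I'\subset I$, of length $|I'|>0$, on which the continuous function $\sigma(\cdot,t)$ is positive. Take $N=\lfloor|I'|/(2Ah)\rfloor$ points $z_1,\dots,z_N$ of $I'$, spaced $2Ah$ apart. Then $\log N\sim\ell$. The functions
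\[
g_k=g_{z_k,t}\big/\sqrt{nPg_{z_k,t}^2}
\]
have disjoint supports. By~\eqref{E:moments}, they are centered and $\sqrt{\log N}\max_k\|g_k\|_\infty=O(\gamma)$, so Lemma~\ref{L:max} applies. Again by~\eqref{E:moments}, uniformly in $k$,
\[
\frac{S_k}{\sqrt{2\log N}}=\big(1+o(1)\big)\frac{\nu(g_{z_k,t})}{\sigma(z_k,t)} .
\]
Since $\rho<1$ is arbitrary in the lemma, \eqref{E:g} yields
\begin{equation}\label{E:lower}
\sup_{x\in I'}\frac{|D_n(x,t)|}{\sigma(x,t)}\geqslant1-\oP .
\end{equation}

\medskip
\noindent{\bf Conclusion.}
Let $T$ be $\R$ or a single point of $\R$, and let $w$ be continuous and positive on $I$. We show that
\begin{equation}\label{E:weighted}
\sup_{t\in T}\sup_{x\in I}w(x)|D_n(x,t)|\toP\kappa:=\sup_{t\in T}\sup_{x\in I}w(x)\sigma(x,t).
\end{equation}
By~\eqref{E:upper}, the left side is at most $\kappa+\oP$. This settles the case $\kappa=0$. Otherwise let $0<\kappa'<\kappa$. By continuity, there are $t\in T$ and a closed interval $I'\subset I$ of positive length on which $w\,\sigma(\cdot,t)\geqslant\kappa'$. By~\eqref{E:lower}, the left side is at least $\kappa'-\oP$. This proves~\eqref{E:weighted}. Taking $w=1$ gives both assertions of Theorem~\ref{T:main}.\qed

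\subsection{Proof of Corollary~\ref{C:bands}}

By \eqref{E:mean} and~\eqref{E:V}, $\widehat f_{n,0}=f_X+\oP$. The expression under the suprema in~\eqref{E:student} is therefore $(1+\oP)\,w(x)|D_n(x,t)|$, with $w=\sqrt{2f_X}/\|K\|_2$. For this weight,
\[
w(x)\sigma(x,t)=2\sqrt{F(t|x)\big(1-F(t|x)\big)},
\]
whose supremum is $1$. So \eqref{E:student} follows from~\eqref{E:weighted}. Under the condition on the bias, the triangle inequality allows us to replace the centering in~\eqref{E:student} by $F(t|x)$, which gives the second assertion.\qed

\end{document}
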